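# Sampling the monomer-dimer model by induction on the vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Berg and Brouwer showed that an approximate sample from the monomer-dimer distribution on a $d$-dimensional torus with edge set $E$ can be produced in $O(|E|(\ln|E|)^2)$ local moves, with explicit constants. Their proof combines the canonical path theorem of Jerrum and Sinclair, paths of disagreement, and a coupling of block dynamics. We prove a single inequality, by a short induction on the number of vertices, which gives a smaller explicit bound without any of these tools. On every graph, $6\lambda'|E|\ln(2\lambda'|E|/\delta^2)$ moves suffice, where $\lambda$ is the model parameter, $\lambda'=\max\{1,\lambda\}$, and $\delta$ is the permitted error. The same inequality yields a short, self-contained proof of their theorem as stated, for their algorithm and with their constants.

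*Mathematics Subject Classification:* 60J10, 60K35, 82B20, 82C20.
*Key words and phrases:* Monomer-dimer model, random sampling, Markov chain Monte Carlo, entropy inequality.

## 1 Introduction

The monomer-dimer model describes non-overlapping molecules which each occupy two neighbouring sites; its basic theory is due to Heilmann and Lieb [11]. Let $H$ be a finite simple graph, and let $\Omega_H$ be the set of its *matchings*, that is, sets of pairwise disjoint edges. Fix $\lambda>0$ and put $\lambda'=\max\{1,\lambda\}$. For a function $f$ on $\Omega_H$ define

$$S_H[f]=\sum_{M\in\Omega_H}\lambda^{|M|}f(M),\qquad Z_H=S_H[1],\qquad \mu_Hf=\frac{S_H[f]}{Z_H}. \tag{1.1}$$

Then $\mu_H$ is the *monomer-dimer distribution* on $H$.

We write $u\sim v$ for adjacent vertices, and $M\pm e$ for $M$ with the edge $e$ added or removed. Deleting a vertex $v$ gives the graph $H-v$. Its matchings are those of $H$ which do not cover $v$, so $f$ is also a function on $\Omega_{H-v}$. For an edge $uv$, define $f_{uv}(M)=f(M+uv)$ on $\Omega_{H-v-u}$. Sorting the matchings by the partner of $v$ gives the Heilmann-Lieb recursion

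$$S_H[f]=S_{H-v}[f]+\lambda\sum_{u\sim v}S_{H-v-u}[f_{uv}]. \tag{1.2}$$

Jerrum and Sinclair [13] proved by canonical paths that a local Markov chain approaches $\mu_H$ in polynomial time. Van den Berg and Brouwer [2] ran that chain in random boxes of a torus and obtained the bound $O(|E|(\ln|E|)^2)$. Later proofs of near-linear bounds reach more graphs, but use more theory: spectral independence and entropy factorization [7, 8], transport flows and a local-to-global theorem [6], or field dynamics and low-degree approximation ([16], building on [5]). The linear-time samplers of [1, 10] take strong spatial mixing as an input.

The present paper works directly from (1.2). Its new ingredient is Theorem 2.1, which we use in two ways.

- It gives at once an explicit sampler that uses the same local moves as [2], and fewer of them than the bound of [2] for all parameter values (Theorem 3.1 and Remark 3.5). This proof needs no paths, couplings, boxes or spatial mixing.
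- Together with a second short induction, it gives Theorem 3.2 and Corollary 3.3 of [2] as stated there (Theorem 3.3 and Corollary 3.4 below).

We do not assume the Jerrum-Sinclair theorem or any other result about matchings. The only outside results used are the textbook facts in Subsection 2.1.

## 2 Preliminaries

We first collect some general facts. We then prove the main inequality, and finally an estimate on the effect of deleting a vertex. Lemmas 2.3 and 2.4 are needed only for the algorithm of [2], and not for Theorem 3.1.

### 2.1 Variational distance and convexity

For distributions $\nu,\mu$ on a finite set, let $d_V(\nu,\mu)=\max_A|\nu(A)-\mu(A)|$. Then $|\nu f-\mu f|\le d_V(\nu,\mu)(\max f-\min f)$ for every $f$. Let $P$ be a transition matrix which is reversible with respect to a positive distribution $\mu$. The following facts are standard [9, 15].

1. *Pinsker's inequality.* If $\nu$ has density $f$ with respect to $\mu$, then $2d_V(\nu,\mu)^2\le\mu[f\ln f]$.
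2. *The spectral bound.* If $P(x,x)\ge\frac12$ for all $x$, and $\gamma\operatorname{Var}_\mu f\le\mu[f\,(f-Pf)]$ for all $f$, then $d_V(P^k(x,\cdot),\mu)\le\frac12\mu(x)^{-1/2}\mathrm e^{-\gamma k}$.
3. *Doeblin's bound.* If there is a state $x_0$ with $P^j(x,x_0)\ge1-\theta$ for all $x$, then $d_V(P^k(x,\cdot),\mu)\le\theta^{\lfloor k/j\rfloor}$.

To treat variance and entropy together, let $\varphi(x)$ be either $x^2$ on $\mathbb R$ or $x\ln x$ on $(0,\infty)$. Put

$$B(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y).$$

Thus $B(x,y)$ is $(x-y)^2$ or $x\ln(x/y)-x+y$. In both cases $B$ is nonnegative, jointly convex, and zero on the diagonal. For fixed $c$ and $y$, the function $x\mapsto B(x,c)-B(x,y)$ is affine. In particular,

$$\mu[B(f,c)]-\mu[B(f,\mu f)]=B(\mu f,c)\ge0. \tag{2.1}$$

### 2.2 An inequality for the Jerrum-Sinclair chain

Let $M$ be a matching and $e$ an edge. If $M$ covers at most one endpoint of $e$, let $M^e$ be obtained by adding $e$ and removing the edge of $M$ that meets $e$, if there is one. Otherwise let $M^e=M$. Define

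$$D_H(f)=\lambda\sum_{M\in\Omega_H}\ \sum_{e\in E(H)}\lambda^{|M|}\,B\big(f(M^e),f(M)\big). \tag{2.2}$$

We want to bound $S_H[B(f,\mu_Hf)]$ by $D_H(f)$. The induction works because we prove more: $f$ may also be centred at its mean on $H-v$, for any vertex $v$.

**Theorem 2.1.** *Let $f$ be a function from $\Omega_H$ to the domain of $\varphi$. Let $J_H(f)$ be the smallest interval containing $\mu_Hf$ and all the numbers $\mu_{H-v}f$. Then*

$$S_H[B(f,c)]\le D_H(f)\qquad\text{for all }c\in J_H(f). \tag{2.3}$$

*Proof.* We use induction on the number of vertices. If there are none, both sides are zero. Otherwise, the left side is convex in $c$, and by (2.1) it is smallest at $c=\mu_Hf$. So we may assume that $c=\mu_{H-v}f$ for some vertex $v$. By (1.2) and the induction hypothesis for $H-v$,

$$S_H[B(f,c)]\le D_{H-v}(f)+\lambda\sum_{u\sim v}S_{H-v-u}[B(f_{uv},c)]. \tag{2.4}$$

Fix $u\sim v$, and write $K=H-v-u$ and $g=f_{uv}$. Let $y$ be the point of $J_K(g)$ nearest to $c$, and consider the affine function

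$$A(x)=B(x,c)-B(x,y).$$

If $x\in J_K(g)$, then $y$ lies between $x$ and $c$. Since $B(x,\cdot)$ is convex with its minimum at $x$, it follows that $A\ge0$ on $J_K(g)$.

Define $h(M)=f(M^{uv})$ on $\Omega_{H-v}$. Then $h=g$ on $\Omega_K$. Also $h_{uw}=g$ on $\Omega_{K-w}$ for each neighbour $w\neq v$ of $u$, because inserting $uv$ removes $uw$. So (1.2), applied to $H-v$ at the vertex $u$, gives

$$S_{H-v}[A(h)]=S_K[A(g)]+\lambda\sum_{w\sim u,\ w\ne v}Z_{K-w}\,A(\mu_{K-w}g)\ \ge\ S_K[A(g)].$$

On the other hand, $A\le B(\cdot,c)$ and $c=\mu_{H-v}f$. By Jensen's inequality,

$$S_{H-v}[A(h)]=Z_{H-v}\,A(\mu_{H-v}h)\le Z_{H-v}\,B(\mu_{H-v}h,\mu_{H-v}f)\le S_{H-v}[B(h,f)].$$

These two lines and the induction hypothesis for $K$ give

$$S_K[B(g,c)]=S_K[B(g,y)]+S_K[A(g)]\le D_K(g)+S_{H-v}[B(h,f)].$$

Substituting in (2.4), we find that $S_H[B(f,c)]$ is at most

$$D_{H-v}(f)\;+\;\lambda\sum_{u\sim v}D_{H-v-u}(f_{uv})\;+\;\lambda\sum_{u\sim v}\ \sum_{M\in\Omega_{H-v}}\lambda^{|M|}B\big(f(M^{uv}),f(M)\big).$$

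In order, these three expressions are the parts of the sum (2.2) in which

- $M$ does not cover $v$, and $e$ does not contain $v$;
- $M$ contains an edge $uv$, and $e$ contains neither $u$ nor $v$;
- $M$ does not cover $v$, and $e$ contains $v$.

The parts are disjoint and all terms of (2.2) are nonnegative. Hence their total is at most $D_H(f)$. □

The Jerrum-Sinclair chain $mc_\lambda$ on $H$ is defined as follows. Fix a positive integer $m\ge|E(H)|$; the usual choice is $m=|E(H)|$. In state $M$, select at most one edge, each edge having probability $1/(2m)$. If no edge is selected, stay at $M$. If $e$ is selected, propose $M'=M-e$ when $e\in M$, and $M'=M^e$ otherwise. Accept with probability $\min\{1,\lambda^{|M'|-|M|}\}$.

The proposals are symmetric, so the transition matrix $P$ is reversible with respect to $\mu_H$. It is irreducible, and $P(M,M)\ge\frac12$.

**Corollary 2.2.** *For $f$ as in Theorem 2.1,*

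$$\mu_H[B(f,\mu_Hf)]\le2m\lambda'\,\mu_H[\varphi'(f)\,(f-Pf)]. \tag{2.5}$$

*Proof.* If $M^e\ne M$, then the pair $(M,M^e)$ determines $e$, and $P(M,M^e)\ge\min\{1,\lambda\}/(2m)=\lambda/(2m\lambda')$. Hence

$$\frac{D_H(f)}{Z_H}\le2m\lambda'\sum_{M,M'}\mu_H(M)P(M,M')\,B\big(f(M'),f(M)\big).$$

Insert the definition of $B$. The terms $\varphi(f(M'))$ and $\varphi(f(M))$ cancel by stationarity, which leaves the right side of (2.5). Now apply Theorem 2.1. □

The next lemma converts (2.5) into the particular number of steps prescribed in [2].

**Lemma 2.3.** *Let $n\ge4$ be an integer, let $H$ have at most $n$ vertices, and suppose $m\le n^2/2$. For $0<\varepsilon<1$ put*

$$T=mn\lambda'\big[n\ln(2n\lambda')+2\ln(\varepsilon^{-1})\big].$$

*Then $d_V(P^k(M,\cdot),\mu_H)\le\varepsilon/2$ for all $M\in\Omega_H$ and $k\ge\lfloor T\rfloor$.*

*Proof.* Suppose first that $\lambda\ge1/(6m)$. There are at most $n^n$ matchings, each with at most $n/2$ edges, and $\max\{\lambda,\lambda^{-1}\}\le3n^2\lambda'$. Therefore

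$$\mu_H(M)^{-1/2}\le\big(n^n(3n^2\lambda')^{n/2}\big)^{1/2}\le(3^{1/4}n\lambda')^n.$$

By (2.5) with $\varphi(x)=x^2$, the spectral bound applies with $\gamma=1/(4m\lambda')$. Since $n\geq4$, we have $\gamma k\ge n\ln(2n\lambda')+\ln(\varepsilon^{-1})-\frac14$. So the distance is at most $\frac\varepsilon2\,\mathrm e^{1/4}(3/16)^{n/4}\le\frac\varepsilon2$.

Now suppose that $\lambda<1/(6m)$. A step from $M$ lowers the number of edges by one with probability $|M|/(2m)$, and raises it by one with probability at most $\lambda/2$. From any start, the expected number of edges after $2mn$ steps is therefore at most $\frac n2\mathrm e^{-n}+\lambda m<1/\mathrm e$. Doeblin's bound with $x_0=\emptyset$ gives a distance of at most $\exp(-\lfloor T/(2mn)\rfloor)\le \mathrm e\,(2n)^{-n/2}\varepsilon\le\varepsilon/2$. □

### 2.3 The effect of deleting a vertex

Let $L(f)$ be the largest value of $|f(M)-f(M-e)|$ over matchings $M$ and edges $e\in M$, or $0$ if there are no edges. We can pass from one matching to another by first removing and then adding edges. So $|f(M)-f(M')|$ is at most $L(f)$ times the number of edges on which $M$ and $M'$ differ.

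The following estimate replaces the paths of disagreement in [2, Subsection 2.3]. Its proof is a version for functions of the recursive coupling of Chen and Gu [7, Proposition 17].

**Lemma 2.4.** *Suppose that all degrees in $H$ are at most $a+1$, and that $v$ has degree at most $a$. Then*

$$|\mu_Hf-\mu_{H-v}f|\le\lambda a\,L(f).$$

*Proof.* We use induction on the number of vertices. Applying (1.2) to $f-\mu_{H-v}f$ gives

$$\mu_Hf-\mu_{H-v}f=\sum_{u\sim v}\frac{\lambda Z_{H-v-u}}{Z_H}\Big[\mu_{H-v-u}(f_{uv}-f)+\big(\mu_{H-v-u}f-\mu_{H-v}f\big)\Big].$$

Each $u\sim v$ has degree at most $a$ in $H-v$. By induction, each square bracket is at most $(1+\lambda a)L(f)$ in absolute value. The coefficients add up to $r/(1+r)$, where $r=\lambda\sum_{u\sim v}Z_{H-v-u}/Z_{H-v}\le\lambda a$. This sum is at most $\lambda a/(1+\lambda a)$, and the lemma follows. □

## 3 Random sampling on general graphs and on the $d$-dimensional torus

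### 3.1 Description and motivation of the methods

Fix $0<\delta<1$. Boxes were introduced in [2] because the Jerrum-Sinclair bound grows too quickly with the size of the graph. The constant in (2.5) is only linear in the number of edges, so we can simply run the chain on the whole graph.

**Theorem 3.1.** *Let $H$ be any graph with $m\ge1$ edges. Put $s=2m\lambda'\ln(2m\lambda'/\delta^2)$, and let $R$ be a Poisson variable with mean $s$, independent of the chain. Run $mc_\lambda$ from the empty matching for $\min\{R,\lfloor3s\rfloor\}$ steps. The law of the result is within variational distance $\delta$ of $\mu_H$, and the number of steps never exceeds*

$$6m\lambda'\ln(2m\lambda'/\delta^2). \tag{3.1}$$

*Proof.* Let $f_r$ be the density, with respect to $\mu_H$, of the law of the chain after a Poisson number of steps with mean $r$. For $r>0$ it is positive, and by reversibility $\frac{d}{dr}f_r=Pf_r-f_r$. Take $\varphi(x)=x\ln x$ and put $F(r)=\mu_H[f_r\ln f_r]=\mu_H[B(f_r,1)]$. By (2.5),

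$$F'(r)=\mu_H[\varphi'(f_r)(Pf_r-f_r)]\le-\frac{F(r)}{2m\lambda'}.$$

Also $F(0+)=\ln Z_H\le m\ln(1+\lambda)\le m\lambda'$. Hence $F(s)\le\delta^2/2$, and by Pinsker's inequality the distance after $R$ steps is at most $\delta/2$. Truncating $R$ adds at most $\Pr(R>3s)\le\mathrm e^{-3s}\,\mathbb E\,\mathrm e^R=\mathrm e^{(\mathrm e-4)s}\le\mathrm e^{-s}\le\delta/2$. □

This already gives an explicit sampler of order $|E|\ln|E|$. The theorem in [2] is, however, a statement about one specific algorithm, which we now describe and analyse.

Let $d\ge2$ and $l=\lceil(4d+2)\lambda\rceil$. Let $\Delta$ be the set of nearest-neighbour edges of the cube $\Delta^*=\{0,\dots,l\}^d$, and let $\partial\Delta$ be the set of edges of $\mathbb Z^d$ leaving this cube. Then

$$|\Delta^*|=(l+1)^d,\qquad|\Delta|=dl(l+1)^{d-1},\qquad|\partial\Delta|=2d(l+1)^{d-1}. \tag{3.2}$$

Let $\Gamma$ be the torus $(\mathbb Z/N\mathbb Z)^d$ with $N\ge3$, so that its edge set $E_\Gamma$ has $dN^d$ elements. As in [2], we assume $|E_\Gamma|>|\Delta|$, which means $N>l$. Put

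$$\kappa=|\Delta|-\lambda(2d-1)|\partial\Delta|,\qquad\varepsilon=\frac{\kappa}{|E_\Gamma||\Delta|}\cdot\frac\delta2, \tag{3.3}$$

$$T=|\Delta||\Delta^*|\lambda'\big[|\Delta^*|\ln(2|\Delta^*|)+|\Delta^*|\ln\lambda'+2\ln(\varepsilon^{-1})\big]. \tag{3.4}$$

Since $\kappa=d(l+1)^{d-1}\big(l-(4d-2)\lambda\big)$, we have $0<\kappa<|\Delta|<|E_\Gamma|$ and $0<\varepsilon<1$.

A *macro step* from a matching $M$ of $\Gamma$ goes as follows. Choose a vertex $i$ of $\Gamma$ uniformly at random, and let $\Delta_i=i+\Delta$. Let $H_i(M)$ be the box $(i+\Delta^*,\Delta_i)$ with the vertices covered by $M\setminus\Delta_i$ deleted. Keep $M\setminus\Delta_i$ fixed, and run $mc_\lambda$ on $H_i(M)$ from $M\cap\Delta_i$ for $\lfloor T\rfloor$ steps, called *micro steps*.

The edge in a micro step may be drawn from all of $\Delta_i$, or only from $H_i(M)$. Lemma 2.3 covers both conventions. It also covers any larger number of micro steps, so the direction of rounding does not matter.

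### 3.2 A bound on the number of steps

Let $Q$ be the transition matrix of a macro step. Let $\hat Q_i$ be the ideal update which replaces $M\cap\Delta_i$ by an exact sample from $\mu_{H_i(M)}$, and let $\hat Q$ be the average of the $\hat Q_i$. Each $\hat Q_i$ resamples from a conditional distribution of $\mu_\Gamma$, so $\mu_\Gamma\hat Q=\mu_\Gamma$.

Two matchings which agree outside $\Delta_i$ differ on at most $|\Delta|$ edges. Lemma 2.3 with $n=|\Delta^*|$ therefore gives

$$\|Qf-\hat Qf\|_\infty\le\tfrac12\varepsilon|\Delta|\,L(f). \tag{3.5}$$

**Lemma 3.2.** *With $b=1-\kappa/|E_\Gamma|$, we have $L(\hat Qf)\le b\,L(f)$ for every $f$.*

*Proof.* Fix a matching $M$ and an edge $e\in M$. If $e\in\Delta_i$, then $\hat Q_if(M)=\hat Q_if(M-e)$.

If $e\notin\Delta_i$, let $j_i$ be the number of endpoints of $e$ in $i+\Delta^*$. Each of them has degree at most $2d-1$ in the box, and deleting them from $H_i(M-e)$ gives $H_i(M)$. Removing $e$ from the argument of $f$ costs at most $L(f)$. By Lemma 2.4, applied to $M'\mapsto f\big(((M-e)\setminus\Delta_i)\cup M'\big)$, each deleted vertex costs at most $\lambda(2d-1)L(f)$. Hence

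$$|\hat Q_if(M)-\hat Q_if(M-e)|\le\big(1+\lambda(2d-1)j_i\big)L(f).$$

The edge $e$ lies in $l(l+1)^{d-1}=|\Delta|/d$ of the $N^d$ boxes, and each endpoint lies in $(l+1)^d$ of them. So the sum of $j_i$ over the boxes not containing $e$ is $2(l+1)^{d-1}=|\partial\Delta|/d$. Averaging over $i$ gives the factor $1-|\Delta|/|E_\Gamma|+\lambda(2d-1)|\partial\Delta|/|E_\Gamma|=b$. □

Now let $f$ be the indicator of a set of matchings, so that $L(\hat Q^tf)\le b^t$. Any two matchings differ on at most $N^d\le|E_\Gamma|/2$ edges, and $\hat Q^tf$ has mean $\mu_\Gamma f$. Thus $\|\hat Q^tf-\mu_\Gamma f\|_\infty\le\frac12|E_\Gamma|b^t$. Combining this with (3.5) and the identity

$$Q^t-\hat Q^t=\sum_{j=0}^{t-1}Q^{t-1-j}(Q-\hat Q)\hat Q^j,$$

we obtain

$$\|Q^tf-\mu_\Gamma f\|_\infty\le\frac{|E_\Gamma|}2b^t+\frac{\varepsilon|\Delta|}{2(1-b)}=\frac{|E_\Gamma|}2b^t+\frac\delta4. \tag{3.6}$$

Put $t_0=(|E_\Gamma|/\kappa)\ln(2|E_\Gamma|/\delta)$. For $t\ge\lfloor t_0\rfloor$ we have $b^t\le\exp(-\kappa t/|E_\Gamma|)\le\mathrm e\delta/(2|E_\Gamma|)$. The right side of (3.6) is then at most $(\mathrm e+1)\delta/4<\delta$.

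**Summary and the main result**

After $\lfloor t_0\rfloor$ or more macro steps, each made of $\lfloor T\rfloor$ micro steps, the error is below $\delta$. This proves Theorem 3.2 of [2]:

**Theorem 3.3.** *Start the algorithm above from any matching of $\Gamma$. Let $\tau(\delta)$ be the number of micro steps it needs to come within variational distance $\delta$ of $\mu_\Gamma$. Then*

$$\tau(\delta)\le T\cdot\frac{\big(\ln(2|E_\Gamma|)+\ln(\delta^{-1})\big)\,|E_\Gamma|}{|\Delta|-\lambda(2d-1)|\partial\Delta|}, \tag{3.7}$$

*where the quantities on the right are given by (3.2)–(3.4).*

For fixed $\lambda$, $d$ and $\delta$ we have $T=O(\ln|E_\Gamma|)$, which gives Corollary 3.3 of [2]:

**Corollary 3.4.** *For fixed $\lambda$, $d$ and $\delta$, $\ \tau(\delta)=O\big(|E_\Gamma|(\ln|E_\Gamma|)^2\big)$.*

**Remark 3.5.** On the torus, (3.1) is always smaller than the right side of (3.7). Indeed, since $\kappa<|\Delta|$ and $|\Delta^*|\ge4$, the latter is at least

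$$|\Delta^*|^2\lambda'|E_\Gamma|\ln(8\lambda')\ln(2|E_\Gamma|/\delta).$$

Also $\ln(2\lambda'|E_\Gamma|/\delta^2)\le\ln\lambda'+2\ln(2|E_\Gamma|/\delta)\le\ln(8\lambda')\ln(2|E_\Gamma|/\delta)$. So the ratio of the two bounds is at most $6/|\Delta^*|^2\le3/8$.

### 3.3 Remarks

1. Theorem 3.1 uses no geometry. It therefore also applies to cubes and all other finite subgraphs of $\mathbb Z^d$; compare Remark 2 in [2, Subsection 3.3]. It concerns a random, bounded number of steps from the empty matching. In this it differs from [6, 8, 16], which bound worst-case mixing times in discrete time.

2. We have not found Theorem 2.1, or the device of centring at $\mu_{H-v}f$, in the literature. The closest results known to us are the degree-dependent Poincaré and log-Sobolev inequalities of [6], the relaxation time $O_\lambda(|E|)$ of [5], and the inverse log-Sobolev constant $O_\lambda(|E|\ln n)$ on $n$ vertices of [16]. The form of (2.3) follows Wu's inequality for Poisson processes [17], and the joint treatment of variance and entropy is as in Chafaï [4]. Functional inequalities have been proved before by inductive decomposition and convexity; see [12, 14].

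3. Subsection 3.2 keeps the comparison of volume and boundary from [2], since the denominator in (3.7) expresses that comparison. Lemma 3.2 is the form for Lipschitz functions of the usual path coupling argument [3], and the telescoping identity is standard. We claim no new idea in that subsection or in Lemma 2.4.

## References

[1] Anand, K. and Jerrum, M. (2021). Perfect sampling in infinite spin systems via strong spatial mixing. arXiv:2106.15992.

[2] van den Berg, J. and Brouwer, R. (2000). Random sampling for the monomer-dimer model on a lattice. *J. Math. Phys.* **41**, 1585–1597. Our numbering refers to CWI Report PNA-R9917 (1999).

[3] Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. *Proc. 38th FOCS*, 223–231.

[4] Chafaï, D. (2004). Entropies, convexity, and functional inequalities. *J. Math. Kyoto Univ.* **44**, 325–363.

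[5] Chen, X., Chen, Z. and Zhang, X. (2026). Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835.

[6] Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y. and Zhang, X. (2025). Faster mixing of the Jerrum-Sinclair chain. arXiv:2504.02740.

[7] Chen, Z. and Gu, Y. (2023). Fast sampling of $b$-matchings and $b$-edge covers. arXiv:2304.14289.

[8] Chen, Z., Liu, K. and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *Proc. 53rd STOC*.

[9] Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

[10] Feng, W., Guo, H. and Yin, Y. (2019). Perfect sampling from spatial mixing. arXiv:1907.06033.

[11] Heilmann, O. and Lieb, E. (1972). Theory of monomer-dimer systems. *Commun. Math. Phys.* **25**, 190–232.

[12] Hermon, J. and Salez, J. (2023). Modified log-Sobolev inequalities for strong-Rayleigh measures. *Ann. Appl. Probab.* **33**.

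[13] Jerrum, M. and Sinclair, A. (1996). The Markov chain Monte Carlo method: an approach to approximate counting and integration. In *Approximation Algorithms for NP-hard Problems*, D. Hochbaum (ed.), PWS Publishing.

[14] Jerrum, M., Son, J.-B., Tetali, P. and Vigoda, E. (2004). Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* **14**, 1741–1765.

[15] Levin, D.A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

[16] Miao, T. and Yin, Y. (2026). Sampling matchings in near-linear time. arXiv:2609.21936.

[17] Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* **118**, 427–438.
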